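# The cycling threshold of semismooth Newton methods for $\ell_1$ Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for $\ell_1$ Tikhonov regularization contains a free parameter $\gamma>0$. In [Inverse Probl. 31 (2015) 025005], Hans and Raasch observed that the iterates may oscillate between two points, and that a large $\gamma$ prevents this in one dimension. We determine how large $\gamma$ has to be for an arbitrary bounded injective operator $K$ on $\ell_2$ and any constant damping factor $t\in(0,1]$. Let $C$ be the norm of $K^{-1}$ as a map into *weak* $\ell_2$, weighted if the penalty weights vary. There is no two-cycle if $\gamma\ge tC^2/2$, and there are attracting two-cycles for an open set of data if $\gamma<tC^2/4$. Both constants are optimal. Hence, for compact $K$ in infinite dimensions, no choice of $\gamma$ and $t$ gives global convergence for all data. On the other hand, we construct a noncompact ill-posed problem for which the undamped method terminates for all data and starting vectors. For compact $K$ and arbitrary data, we also show that the undamped method needs at least a constant times $\|Ke_k\|^{-2}$ steps whenever the index $k$ is initially active.

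## 1. Introduction

This paper deals with Newton iterations for the Tikhonov problem

$$\min_{u\in\ell_2}\ \frac12\|Ku-f\|^2+\sum_{k\in\mathcal N}w_k|u_k|. \tag{1}$$

The index set $\mathcal N$ is $\mathbb N$ or $\{1,\dots,n\}$, the operator $K$ from $\ell_2=\ell_2(\mathcal N)$ into a real Hilbert space $Y$ is linear, bounded and injective, and $w_k\ge w_0>0$. The unique minimizer is denoted by $\hat u$. Problem (1) is the standard way of imposing sparsity in linear inverse problems [7], where $K^{-1}$ is typically unbounded.

For every $\gamma>0$, the minimizer is the only solution of the shrinkage equation

$$F(u):=u-S_{\gamma w}\big(u+\gamma K^*(f-Ku)\big)=0, \tag{2}$$

where $S_{\gamma w}$ is soft thresholding at the levels $\gamma w_k$. Griesse and Lorenz [8] found a generalized derivative $G$ of $F$ and proved that the iteration

$$u^{(j+1)}=u^{(j)}-t\,G(u^{(j)})^{-1}F(u^{(j)}),\qquad j=0,1,\dots, \tag{3}$$

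with $t=1$ converges locally superlinearly, whatever the value of $\gamma$. Its global behavior does depend on $\gamma$. Hans and Raasch [9, Section 2.2] showed that in one dimension the undamped method converges globally if $\gamma>1/K^2$, and they gave low-dimensional examples in which it oscillates between two points. This motivated their line search methods [9, 10]; see [12] for a filter approach.

These examples raise a question. How large must $\gamma$ be to exclude the oscillation for a general operator, and is any value large enough if the problem is ill-posed?

One might expect the answer to depend on the smallest singular value of $K$. The relevant quantity turns out to be a different one. Put

$$\|x\|_{w,*}:=\sup_{J}\frac{\sum_{k\in J}w_k|x_k|}{\big(\sum_{k\in J}w_k^2\big)^{1/2}},\qquad C:=\sup_{x\ne0}\frac{\|x\|_{w,*}}{\|Kx\|}\in(0,\infty], \tag{4}$$

where $J$ runs through the finite nonempty subsets of $\mathcal N$. We have $\|x\|_\infty\le\|x\|_{w,*}\le\|x\|_2$. For constant weights, $\|\cdot\|_{w,*}$ is the usual norm of the weak $\ell_2$ space $\ell_{2,\infty}$. Our main result, Theorem 3.4, says that for every constant $t\in(0,1]$,

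$$\begin{aligned}\gamma\ge \tfrac12tC^2&\ \Longrightarrow\ \text{(3) has no two-cycle for any } f,\\ \gamma<\tfrac14tC^2&\ \Longrightarrow\ \text{(3) has an attracting two-cycle for an open set of } f.\end{aligned} \tag{5}$$

Neither constant can be improved.

Thus a weak-type stability estimate for $K$ is necessary for (3) to converge globally for all data. No compact operator on $\ell_2(\mathbb N)$ satisfies it. The estimate cannot be replaced by boundedness of $K^{-1}$, because we find an operator with nonclosed range for which the undamped method always terminates. We also allow one parameter $\gamma_k$ for each coefficient. Two-cycles of the undamped method can then be excluded for all data if and only if every unit vector lies in the range of $K^*$. This is the condition under which Burger, Flemming and Hofmann [4] proved convergence rates for $\ell_1$ regularization.

Our second result needs no special data. For compact $K$, a quantity comparable to the squared discrepancy decreases by at most a constant in each undamped step. This yields a lower bound on the number of iterations for every compact operator, every $f$ and every $\gamma$.

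The closest earlier work concerns the Newton-min method for linear complementarity problems. That method converges globally for M-matrices [11], but may cycle for P-matrices [2], even symmetric positive definite ones [6]. Ben Gharbia and Gilbert [3] characterized P-matrices by the absence of two-cycles. Statement (5) can be read as a counterpart of their theorem, and the sign argument in Lemma 3.1 is modeled on theirs. In our setting $K^*K$ is positive definite, and two-cycles arise from jumps across both kinks of the shrinkage function, which one-sided problems do not have. For (2) with a general operator, the only earlier guidance on $\gamma$ that we know of is the rule of thumb in [8, Section 4.1].

Section 2 fixes the notation and describes two-cycles. In Section 3 we prove (5), its consequences and its sharpness. Section 4 contains the results for arbitrary data, and Section 5 applies the theory to the model problems of [9].

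## 2. The semismooth Newton iteration and its two-cycles

### 2.1. The iteration with constant damping

Fix $t\in(0,1]$. We admit a sequence of parameters $\gamma_k\ge\gamma_0>0$, which is *assumed to be bounded unless $t=1$*. If the sequence is constant, we call $\gamma$ scalar. Products and quotients of sequences are taken componentwise. Put

$$M:=K^*K,\qquad b:=K^*f,\qquad r(u):=b-Mu,\qquad v(u):=u/\gamma+r(u).$$

The *sign pattern* $s(u)$ is defined by

$$s_k(u):=\begin{cases}\operatorname{sgn}v_k(u),&|v_k(u)|>w_k,\\0,&|v_k(u)|\le w_k.\end{cases}$$

An index is *active* at $u$ if $s_k(u)\neq0$. Since $v(u)\in\ell_2$, only finitely many indices are active.

The *Newton point* $z=z(s)$ of a finitely supported pattern $s$ is the solution of

$$z_k=0\ \text{ if } s_k=0,\qquad r_k(z)=s_kw_k\ \text{ if } s_k\ne0. \tag{6}$$

It exists and is unique, because the finite principal submatrices of $M$ are positive definite. We study the iteration

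$$u^{(j+1)}=T(u^{(j)}),\qquad T(u):=(1-t)u+t\,z(s(u)). \tag{7}$$

For scalar $\gamma$, this is the active set form of (3), see [8, Section 3.3].

The data enter (7) only through $b$, and the iteration makes sense for every $b\in\ell_2$. By injectivity of $K$, the range of $K^*$ is dense in $\ell_2$. Hence every nonempty open set of vectors $b$ corresponds to a nonempty open set of data $f$.

### 2.2. Two-cycles

A *two-cycle* is a pair $u\ne u'$ with $T(u)=u'$ and $T(u')=u$. Let $z,z'$ be the Newton points of $s(u),s(u')$, and put

$$\theta:=\frac t{2-t}\in(0,1],\qquad m:=\frac{z+z'}2,\qquad y:=\frac{z'-z}2,\qquad \xi:=My,\qquad q:=r(m).$$

We call the finitely supported vector $y$ the *amplitude* of the cycle. The two cycle equations are equivalent to

$$u=m+\theta y,\qquad u'=m-\theta y. \tag{8}$$

In particular $y\neq0$, and exchanging $u$ and $u'$ changes its sign. For all $m,y\in\ell_2$ we have

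$$r(m\mp y)=q\pm\xi,\qquad v(m\pm\theta y)=m/\gamma+q\pm\theta\,(y/\gamma-\xi). \tag{9}$$

A point $u$ is *nondegenerate* if $|v_k(u)|\ne w_k$ for all $k$. A two-cycle is *strict* if both of its points are nondegenerate.

**Lemma 2.1.** *Let $u,u'$ be a strict two-cycle for $b$. There is $\delta>0$ such that, for all $\tilde b$ sufficiently close to $b$, the iteration has a strict two-cycle with the same sign patterns which attracts all starting vectors within distance $\delta$ of $u$ or $u'$.*

*Proof.* At a nondegenerate point, $\inf_k\big||v_k|-w_k\big|>0$, since $v\in\ell_2$ and $w_k\ge w_0$. So for some $\delta>0$ and all $\tilde b$ near $b$, the balls of radius $3\delta$ around $u$ and $u'$ consist of nondegenerate points with unchanged patterns. The two Newton points depend continuously on $\tilde b$. For $\tilde b$ close enough to $b$, formula (8) therefore gives points $\tilde u,\tilde u'$ within distance $\delta$ of $u,u'$, and these form a strict two-cycle. On the balls of radius $2\delta$ around $\tilde u$ and $\tilde u'$, the map $T$ is affine with linear part $(1-t)I$. $\square$

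At nondegenerate points, the B-semismooth Newton direction of [9] agrees with the direction in (3), see [9, Remark 4.11]. For scalar $\gamma$, the strict cycles constructed below are thus attracting cycles for that direction as well.

## 3. The cycling threshold

The counterpart of (4) for a sequence of parameters is

$$Q:=\sup_{J}\ \sup_{x\ne0}\ \frac{\big(\sum_{k\in J}w_k|x_k|\big)^2}{\|Kx\|^2\,\sum_{k\in J}\gamma_kw_k^2}. \tag{10}$$

For scalar $\gamma$ we have $Q=C^2/\gamma$.

### 3.1. The amplitude of a two-cycle

**Lemma 3.1.** *Let $y$ be the amplitude of a two-cycle and $\xi=My$. There is a finite set $J\neq\emptyset$ such that*

$$\xi_k=w_k\operatorname{sgn}y_k,\qquad |y_k|>2\gamma_kw_k/t\qquad(k\in J), \tag{11}$$

*and $y_k\xi_k\le0$ for $k\notin J$. Moreover, $tQ>2$.*

*Proof.* Write $s=s(u)$ and $s'=s(u')$, and let $J:=\{k:s_k=-s_k'\ne0\}$.

If $k\in J$, then (6) and (9) give $\xi_k=s_kw_k$, and

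$$2w_k<s_k\big(v_k(u)-v_k(u')\big)=2\theta\,(s_ky_k/\gamma_k-w_k).$$

Since $1+1/\theta=2/t$, this proves (11).

If $s_k=s'_k$, then $y_k=0$ or $\xi_k=0$ by (6).

In the remaining case exactly one of $s_k,s'_k$ vanishes. Exchanging $u$ and $u'$ does not change $y_k\xi_k$, so assume $s_k=\sigma\ne0$ and $s_k'=0$. Then $m_k=-y_k$ and $q_k=\sigma w_k-\xi_k$. By (9), the inequalities $\sigma v_k(u)>w_k\ge\sigma v_k(u')$ become

$$-\theta\sigma(y_k/\gamma_k-\xi_k)\le\sigma(y_k/\gamma_k+\xi_k)<\theta\sigma(y_k/\gamma_k-\xi_k).$$

Hence $|y_k/\gamma_k+\xi_k|\le|y_k/\gamma_k-\xi_k|$, that is, $y_k\xi_k\le0$.

Summation yields $0<\|Ky\|^2=\langle y,\xi\rangle\le\sum_{k\in J}w_k|y_k|$. Thus $J\ne\emptyset$, and the choice $x=y$ in (10) gives

$$Q\ge\frac{\sum_{k\in J}w_k|y_k|}{\sum_{k\in J}\gamma_kw_k^2}>\frac2t.\qquad\square$$

### 3.2. Construction of two-cycles

We first give conditions under which a prescribed vector is the amplitude of a cycle. There will be four kinds of indices: those in $J$ change sign, those in $P$ stay active, those in $D$ are active in every second step, and those in $I$ stay inactive.

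**Lemma 3.2.** *Let $0<\varepsilon\le t\gamma_0$ and $\lambda_k:=(1-t)\gamma_k+\varepsilon$. Let $y\in\ell_2$ and $\xi=My$. Suppose that $\mathcal N$ is the disjoint union of finite sets $J\ne\emptyset$, $P$, $D$ and a set $I$, that (11) holds, and that*

$$\begin{aligned}&\xi_k=0&&(k\in P),\\ &y_k=-\lambda_k\xi_k,\quad 0<\varepsilon|\xi_k|<\gamma_kw_k&&(k\in D),\\ &y_k=0,\quad|\xi_k|<w_k&&(k\in I).\end{aligned} \tag{12}$$

*For $k\in P$ choose any $m_k$ with $|m_k|>|y_k|$, and define $m,q,s,s'$ by the following table.*

| | $m_k$ | $q_k$ | $s_k$ | $s'_k$ |
|---|---|---|---|---|
| $k\in J$ | $0$ | $0$ | $\operatorname{sgn}y_k$ | $-\operatorname{sgn}y_k$ |
| $k\in P$ | as chosen | $w_k\operatorname{sgn}m_k$ | $\operatorname{sgn}m_k$ | $\operatorname{sgn}m_k$ |
| $k\in D$ | $-y_k$ | $w_k\operatorname{sgn}y_k-\xi_k$ | $\operatorname{sgn}y_k$ | $0$ |
| $k\in I$ | $0$ | $0$ | $0$ | $0$ |

*Then $u=m+\theta y$ and $u'=m-\theta y$ form a strict two-cycle for $b:=Mm+q$. Its patterns are $s,s'$, and its Newton points are $m-y$ and $m+y$.*

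*Proof.* We have $r(m)=q$. By the first identity in (9), the vectors $m-y$ and $m+y$ solve (6) for $s$ and $s'$, respectively. In view of (8), it remains to show that $u$ and $u'$ are nondegenerate with these patterns. We use the second identity in (9).

For $k\in J$, condition (11) gives $s_kv_k(u)=s'_kv_k(u')=\theta(|y_k|/\gamma_k-w_k)>w_k$.

For $k\in P$, we have $s_kv_k(m\pm\theta y)\ge w_k+(|m_k|-|y_k|)/\gamma_k>w_k$.

For $k\in I$, we have $|v_k(m\pm\theta y)|=\theta|\xi_k|<w_k$.

For $k\in D$, put $\mu:=\lambda_k/\gamma_k\in(0,1]$. Then

$$s_kv_k(m\pm\theta y)=w_k+\big(1-\mu\pm\theta(1+\mu)\big)|\xi_k|.$$

With the upper sign this exceeds $w_k$. With the lower sign it equals

$$w_k-\frac{2}{2-t}\,\frac{\varepsilon|\xi_k|}{\gamma_k}\in(-w_k,w_k).\qquad\square$$

Next we have to find such an amplitude. The constant $Q$ only gives information on sums over $J$, whereas (11) is needed in every component. We bridge this gap by maximizing over sign patterns, as in Bang's lemma [1], with a penalty on the support. A second difficulty arises in infinite dimensions, where a large oscillation on a finite set may activate indices outside it. The set $D$ serves to absorb this effect.

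**Lemma 3.3.** *Let $J_0$ be finite and let $x$ be finitely supported, with*

$$t\Big(\sum_{k\in J_0}w_k|x_k|\Big)^2>4\|Kx\|^2\sum_{k\in J_0}\gamma_kw_k^2. \tag{13}$$

*Let $U\supset J_0\cup\operatorname{supp}x$ be finite. Then the assumptions of Lemma 3.2 can be satisfied with $J\subset J_0$ and $U\setminus J\subset P$.*

*Proof.* For $0<\varepsilon\le t\gamma_0$, define a bounded self-adjoint operator $B$ on $\ell_2$ by

$$\langle Bh,h\rangle=\|Kh\|^2+\sum_{k\notin U}h_k^2/\lambda_k .$$

By the standing assumption on $\gamma$, the numbers $\lambda_k$ have an upper bound $\bar\lambda$ independent of $k$ and $\varepsilon$. Hence $\|h_{\mathcal N\setminus U}\|^2\le\bar\lambda\langle Bh,h\rangle$. Since $U$ is finite and $K$ is injective, there is also a constant $c_U$ with

$$\|h_U\|\le c_U\|Kh_U\|\le c_U\big(\|Kh\|+\|K\|\,\|h_{\mathcal N\setminus U}\|\big).$$

Therefore $\langle Bh,h\rangle\ge c\|h\|^2$ with $c>0$ independent of $\varepsilon$. We fix $\varepsilon$ so small that

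$$\varepsilon\,\|M\|\,\|w_{J_0}\|/c<\gamma_0w_0. \tag{14}$$

Among the finitely many $\sigma\in\{-1,0,1\}^{\mathcal N}$ supported in $J_0$, choose a maximizer of

$$\Psi(\sigma):=\langle \sigma w,B^{-1}(\sigma w)\rangle-\frac4t\sum_k\gamma_kw_k^2\sigma_k^2 .$$

For every competitor, the Cauchy–Schwarz inequality and $\operatorname{supp}x\subset U$ give

$$\langle \sigma w,B^{-1}(\sigma w)\rangle\ge\frac{\langle\sigma w,x\rangle^2}{\langle Bx,x\rangle}=\frac{\langle\sigma w,x\rangle^2}{\|Kx\|^2}.$$

Taking the signs of $x$ on $J_0$, we see from (13) that the maximum is positive. So the support $J$ of the maximizer $\sigma$ is nonempty.

Put $\bar y:=B^{-1}(\sigma w)$. For $k\in J$, maximality yields

$$0\le\Psi(\sigma)-\Psi(\sigma-\sigma_ke_k)=2\sigma_kw_k\bar y_k-w_k^2\langle B^{-1}e_k,e_k\rangle-\frac4t\gamma_kw_k^2 .$$

Since $\langle B^{-1}e_k,e_k\rangle>0$, it follows that

$$\sigma_k\bar y_k>2\gamma_kw_k/t\qquad(k\in J). \tag{15}$$

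It remains to pass to a finitely supported vector. For finite $V\supset U$, let $y^V$ be the vector supported in $V$ with $(By^V)_k=\sigma_kw_k$ for all $k\in V$. Then $\|y^V\|\le\|w_{J_0}\|/c$. As $V$ exhausts $\mathcal N$, Céa's lemma gives $y^V\to\bar y$, and so $My^V\to M\bar y$ in $\ell_2$. For large $V$, the vectors $y:=y^V$ and $\xi:=My$ therefore satisfy (15) with $y$ in place of $\bar y$, as well as $|\xi_k|<w_0$ for all $k\notin V$.

The equations for $y$ read $\xi_k=\sigma_kw_k$ on $U$ and $y_k=-\lambda_k\xi_k$ on $V\setminus U$. Set

$$D:=\{k\in V\setminus U:\xi_k\ne0\},\qquad P:=V\setminus(J\cup D),\qquad I:=\mathcal N\setminus V.$$

Then (11) and (12) hold, the bound on $D$ being a consequence of (14). $\square$

### 3.3. The main result and its consequences

**Theorem 3.4.** *Let $K$ be bounded and injective, and let $t$ and $\gamma$ be as in Section 2.1.*

*(i) If $tQ\le2$, then (7) has no two-cycle for any $f\in Y$.*

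*(ii) If $tQ>4$, then for all $f$ in a nonempty open subset of $Y$, (7) has a strict two-cycle that attracts an open set of starting vectors.*

*In particular, (5) holds for scalar $\gamma$.*

*Proof.* Part (i) is contained in Lemma 3.1. If $tQ>4$, then (13) holds for some finite $J_0$ and some $x$, which by continuity may be taken finitely supported. Lemmas 3.3 and 3.2 provide a strict two-cycle for some $b\in\ell_2$. Lemma 2.1 and the density of the range of $K^*$ complete the proof. $\square$

**Corollary 3.5.** *(i) Let $t\in(0,1]$. Some scalar $\gamma$ excludes two-cycles for all data if and only if $C<\infty$. This fails whenever $\mathcal N=\mathbb N$ and $K$ is compact.*

*(ii) Let $t=1$. Some sequence $(\gamma_k)$ excludes two-cycles for all data if and only if every $e_k$ lies in the range of $K^*$.*

*Proof.* The equivalence in (i) follows from (5). For compact $K$ we have $C\ge1/\|Ke_k\|\to\infty$.

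For (ii), recall that $e_k$ lies in the range of $K^*$ if and only if $|x_k|\le c_k\|Kx\|$ for some constant $c_k$ and all $x$. If there are no two-cycles, then $Q\le4$, and $J=\{k\}$ in (10) gives such an estimate. Conversely, given the constants $c_k$, put $\gamma_k:=\max\{1,2^kc_k^2\}$. The Cauchy–Schwarz inequality yields $Q\le\sum_kc_k^2/\gamma_k\le1$. $\square$

For compact operators, cycles already occur for sparse exact solutions, with noise and regularization parameter of the same, arbitrarily small, order.

**Corollary 3.6.** *Let $\mathcal N=\mathbb N$, let $K$ be compact, $\gamma$ scalar and $t\in(0,1]$. For every finitely supported $u^\dagger$ there are $g\in Y$ and $p,p'\in\ell_2$ with the following property. For all $\alpha>0$, the points $u^\dagger+\alpha p$ and $u^\dagger+\alpha p'$ form a strict two-cycle for the weights $\alpha w$ and the data $Ku^\dagger+\alpha g$.*

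*Proof.* Choose $k\notin\operatorname{supp}u^\dagger$ with $4\gamma\|Ke_k\|^2<t$. Apply Lemma 3.3 with $J_0=\{k\}$, $x=e_k$ and $U=\{k\}\cup\operatorname{supp}u^\dagger$. Then $\operatorname{supp}u^\dagger\subset P$, and in Lemma 3.2 we give $m$ the signs of $u^\dagger$ on this set. By Lemma 2.1, there is a datum $g$ with a strict two-cycle $p,p'$ whose two patterns equal $\operatorname{sgn}u^\dagger$ on $\operatorname{supp}u^\dagger$.

Multiplying $w,g,p,p'$ by $\alpha$ preserves the cycle. Now add $Ku^\dagger$ to the data and $u^\dagger$ to both points. This leaves $r$ unchanged and adds $u^\dagger/\gamma$ to $v$, which preserves the patterns and nondegeneracy. By (6), both Newton points are shifted by $u^\dagger$. $\square$

The computations in [9] start from $u^{(0)}=0$. In finite dimensions, this choice does not avoid the cycles.

**Proposition 3.7.** *Let $\mathcal N$ be finite. Suppose that $t\,(M^{-1})_{kk}>2\gamma_k$ for some $k$, and that $M_{kl}\ne0$ for some $l\ne k$. Then for a nonempty open set of data, the iteration (7) with $u^{(0)}=0$ converges to a two-cycle.*

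*Proof.* Lemma 3.2 applies to $y=w_kM^{-1}e_k$ with $J=\{k\}$ and $P=\mathcal N\setminus\{k\}$. Put $h:=y_k/\gamma_k-w_k$, so that $\theta h>w_k$.

Let $\sigma$ maximize $\|K\sigma\|$ subject to $\sigma_k=0$ and $\sigma_l=\pm1$ for $l\in P$. Changing a single sign shows that $\sigma_l(M\sigma)_l\ge M_{ll}>0$ for $l\in P$. Hence the conditions $m_l(Mm)_l>0$, $l\in P$, define a nonempty, relatively open and symmetric cone in the hyperplane $m_k=0$. The functional $m\mapsto(Mm)_k$ is nonzero on this hyperplane, so the cone contains a vector $m$ with $(Mm)_k>0$.

We multiply $m$ by a large positive number so that $|m_l|>|y_l|$ on $P$ and $(Mm)_k>w_k$. If $t<1$, we choose this number so that in addition

$$(Mm)_k=(1+\theta)h\,(1-t)^{-i}-h\quad\text{for some } i\in\mathbb N. \tag{16}$$

Take $b=Mm+q$ as in Lemma 3.2. For $l\in P$, the inequality $\operatorname{sgn}(m_l)\,v_l>w_l$ holds at $0$, $m-y$ and $m+y$, hence on their convex hull. At these three points, $v_k$ has the values $(Mm)_k$, $-h$ and $h$. As long as $x_j:=v_k(u^{(j)})$ satisfies $|x_j|>w_k$, the iterates therefore stay in the convex hull and

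$$x_{j+1}=(1-t)x_j-th\operatorname{sgn}x_j .$$

For $t=1$ we get $x_1=-h=-\theta h$. For $t<1$, (16) shows that $x_j$ decreases to $x_i=\theta h$. From then on, $x_j$ alternates between $\theta h$ and $-\theta h$ in both cases. Thus all iterates are nondegenerate, their patterns eventually alternate between $s$ and $s'$, and they converge to the cycle.

Any finite number of these iterates depends continuously on $b$. By Lemma 2.1, the conclusion extends to a neighborhood of $b$. $\square$

### 3.4. Sharpness

**Proposition 3.8.** *For every $t\in(0,1]$, the constants $2$ and $4$ in Theorem 3.4 are optimal, even for finite $\mathcal N$ and $w_k=\gamma_k=1$.*

*Proof.* In one dimension $Q=1/K^2$. If $tQ>2$, Lemma 3.2 applies to $y=1/K^2$. So the constant $2$ cannot be increased.

Now let $\eta,c>0$ with $\eta+2c^2=2/t$, and choose $K\in\mathbb R^{n\times n}$ with

$$M^{-1}=\eta I+aa^T,\qquad a_k=c/\sqrt k .$$

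Let $\mathbf 1=(1,\dots,1)^T$. Taking $J=\mathcal N$ and $x=M^{-1}\mathbf 1$ in (10) gives

$$Q\ge\frac{\langle\mathbf 1,M^{-1}\mathbf 1\rangle}n\ge\frac1n\Big(\sum_{k=1}^na_k\Big)^2\longrightarrow4c^2=\frac4t-2\eta\qquad(n\to\infty).$$

It suffices to show that these matrices admit no two-cycle.

Suppose that $y$ is an amplitude, with $J$ as in Lemma 3.1. Then $y=\eta\xi+\tau a$ with $\tau=\langle a,\xi\rangle$, and we may assume $\tau\ge0$. For $l\notin J$, the inequality $y_l\xi_l\le0$ forces $\xi_l\le0$. With $k=\max J$, it follows that $\tau\le\sum_{l\le k}a_l\le2c\sqrt k$. Hence $|y_k|\le\eta+2c^2=2/t$, contradicting (11). $\square$

Theorem 3.4 uses only cycles of length two. One might suspect that global convergence forces the stronger estimate $\|x\|_2\le c\|Kx\|$. This is not so.

**Theorem 3.9.** *Let $\mathcal N=\mathbb N$ and $w_k=\gamma_k=t=1$. There is a bounded injective operator $K$ with nonclosed range such that (7) reaches $\hat u$ in finitely many steps for all data and all starting vectors.*

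*Proof.* For $n\in\mathbb N$, define $a\in\mathbb R^n$ and $K_n\in\mathbb R^{n\times n}$ by

$$a_k=\frac1{2\sqrt k},\qquad K_n=\Big(I-\frac{aa^T}{1+\|a\|^2}\Big)^{1/2}.$$

The direct sum $K=\bigoplus_nK_n$ is bounded and injective. Its range is not closed, since $\|K_na\|<1$ while $\|a\|\to\infty$.

The iteration acts separately on the blocks. In all but finitely many of them, $s(u^{(0)})=0$ and $|b_k|\le1$ for all $k$. There the first step gives $0$, which is the minimizer. It is therefore enough to treat a single block.

With $\tau(u):=\langle a,u\rangle/(1+\|a\|^2)$ we have $v(u)=b+\tau(u)a$, so the pattern depends only on $\tau(u)$. By (6), the Newton point $z$ of a pattern $s$ has the active components $z_k=b_k+\tau(z)a_k-s_k$. Consequently,

$$\tau(z)+\sum_{s_k=0}a_k\big(b_k+\tau(z)a_k\big)+\sum_{s_k\ne0}a_ks_k-\langle a,b\rangle=0 .$$

Let $\pi$ be the projection onto $[-1,1]$, and let $L_k:=\{\tau:|b_k+\tau a_k|\le1\}$, an interval of length $4\sqrt k$. The last equation says that the numbers $\tau(u^{(j)})$ are generated by the scalar Newton map $\nu(\tau)=\tau-g(\tau)/d(\tau)$, where

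$$g(\tau):=\tau+\sum_ka_k\,\pi(b_k+\tau a_k)-\langle a,b\rangle,\qquad d(\tau):=1+\sum_{k:\,\tau\in L_k}a_k^2 .$$

The function $g$ is strictly increasing. We claim that

$$g(\beta)-g(\alpha)<\big(d(\alpha)+d(\beta)\big)(\beta-\alpha)\qquad\text{for all }\alpha<\beta. \tag{17}$$

If $L_k$ contains $\alpha$ or $\beta$, the $k$th term contributes at most $a_k^2(\beta-\alpha)$ to the left-hand side. Any other term contributes only if $L_k\subset(\alpha,\beta)$, and then it contributes $2a_k=k^{-1/2}$. If $l$ is the largest such index, these contributions add up to at most $2\sqrt l<(\beta-\alpha)/2$. So the left-hand side is at most $(d(\alpha)+d(\beta)-\frac12)(\beta-\alpha)$, which proves (17).

We conclude in the spirit of Coppel [5]. The map $\nu$ takes finitely many values, so every orbit is eventually periodic. Suppose that a periodic orbit has more than one point. Let $\alpha$ be the predecessor of its largest point and $\beta$ the predecessor of its smallest point. Then $g(\alpha)<0<g(\beta)$, and hence $\alpha<\beta$. Moreover $\nu(\alpha)\ge\beta$ and $\nu(\beta)\le\alpha$, that is,

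$$-g(\alpha)\ge d(\alpha)(\beta-\alpha),\qquad g(\beta)\ge d(\beta)(\beta-\alpha).$$

The sum of these inequalities contradicts (17). Thus $\tau(u^{(j)})$ is eventually constant, and so is $u^{(j)}$. A fixed point of (3) is a zero of $F$. $\square$

In this example, the norm of $a$ tends to infinity in every Lorentz space $\ell_{2,p}$ with $p<\infty$. So none of these spaces can replace $\ell_{2,\infty}$ in the necessary condition for global convergence.

## 4. The undamped iteration for arbitrary data

The data in Theorem 3.4(ii) depend on $\gamma$. We now fix arbitrary data and show that the undamped method is slow far from the minimizer for every value of $\gamma$. Throughout this section, $t=1$ and $\gamma$ is scalar.

**Lemma 4.1.** *Let $z=z(s)$, $s'=s(z)$ and $z'=z(s')$. Put $\rho=f-Kz$, $\rho'=f-Kz'$ and $\chi=\rho+\rho'$. Let $\zeta$ be the restriction of $z$ to $\{k:s_k\ne0,\ s'_k=0\}$. Then $|\zeta_k|\le2\gamma w_k$ for all $k$, and*

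$$\|\rho'\|^2-\|\rho\|^2\ \ge\ \|\chi\|^2-2\langle\chi,f-K\zeta\rangle\ \ge\ -\|f-K\zeta\|^2 . \tag{18}$$

*Proof.* If $s_k\ne0$, then $v_k(z)=z_k/\gamma+s_kw_k$. So either $s'_k=0$ and $|z_k|\le2\gamma w_k$, or $s'_k=\operatorname{sgn}z_k\neq0$. Using (6), we obtain

$$\langle\chi,K(z-\zeta)\rangle=\sum_{s_k\ne0,\ s'_k\ne0}(s_k+s'_k)\,w_kz_k\ge0 .$$

Since $K(z-\zeta)=f-K\zeta-\rho$, this means $\langle\chi,\rho\rangle\le\langle\chi,f-K\zeta\rangle$. The first inequality in (18) now follows from $\|\rho'\|^2-\|\rho\|^2=\|\chi\|^2-2\langle\chi,\rho\rangle$. The second follows by completing the square. $\square$

In finite dimensions, (18) shows that each step after the first lowers the squared discrepancy by at most $(\|f\|+2\gamma\|K\|\|w\|)^2$. In infinite dimensions, many indices may leave the active set at once. We offset the resulting decrease against the increase that occurs when indices enter it.

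**Theorem 4.2.** *Let $\mathcal N=\mathbb N$, let $K$ be compact and injective, and let $f\in Y$ and $\gamma>0$ be arbitrary. There is $\Delta>0$ such that, for every starting vector $u^{(0)}$ and every index $k$ active at $u^{(0)}$, the undamped iterates satisfy*

$$\|f-Ku^{(j)}\|^2\ge\frac{w_k^2}{2\|Ke_k\|^2}-(j-1)\Delta,\qquad j\ge1. \tag{19}$$

*If $u^{(j)}=\hat u$ for some $j\ge1$, then*

$$j\ge\frac{w_k^2}{2\Delta\,\|Ke_k\|^2}. \tag{20}$$

*Proof.* By compactness, there is a finite set $H\ne\emptyset$ such that

$$\sum_{l\notin H}(K^*h)_l^2\le\frac{\|h\|^2}{8\gamma}\qquad\text{for all }h\in Y. \tag{21}$$

Put

$$\Delta:=2\big(\|f\|+2\gamma\|K\|\,\|w_H\|\big)^2,\qquad W(s):=\sum_{l\notin H}s_l^2w_l^2 .$$

In the notation of Lemma 4.1, let $p:=K^*\chi=r(z)+r(z')$. We split $\|\chi\|^2$ in (18) into two halves. With one half we complete the square, and to the other we apply (21). This gives

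$$\begin{aligned}\|\rho'\|^2-\|\rho\|^2&\ge-2\|f-K\zeta_H\|^2+\tfrac12\|\chi\|^2+2\sum_{l\notin H}p_l\zeta_l\\&\ge-\Delta+\sum_{l\notin H}\big(4\gamma p_l^2+2p_l\zeta_l\big).\end{aligned}$$

We estimate the terms of the last sum.

- If $s_l\neq0$ and $s'_l=0$, the term is at least $-\zeta_l^2/(4\gamma)\ge-\gamma w_l^2$.
- If $s_l=0$ and $s'_l\ne0$, then $z_l=0$, $s'_lr_l(z)>w_l$ and $s'_lr_l(z')=w_l$. Thus $|p_l|>2w_l$, and the term is at least $16\gamma w_l^2$.
- In all other cases $\zeta_l=0$, and the term is nonnegative.

The sum is therefore at least $4\gamma\,(W(s')-W(s))$. Consequently, the numbers

$$\Phi_j:=\|f-Ku^{(j)}\|^2-4\gamma\,W\big(s(u^{(j-1)})\big),\qquad j\ge1,$$

satisfy $\Phi_{j+1}\ge\Phi_j-\Delta$. By (6) and (21),

$$\tfrac12\|f-Ku^{(j)}\|^2\le\Phi_j\le\|f-Ku^{(j)}\|^2 .$$

If $k$ is active at $u^{(0)}$, then $w_k=|r_k(u^{(1)})|\le\|Ke_k\|\,\|f-Ku^{(1)}\|$. This proves (19).

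Comparing the values of (1) at $\hat u$ and at $0$ gives $\|f-K\hat u\|^2\le\|f\|^2\le\Delta$. Hence (19) implies (20). $\square$

For any fixed $\bar u\in\ell_2$ and all large $k$, the index $k$ is active at $\bar u+2\gamma w_ke_k$. With bounded weights, the number of iterations is therefore unbounded on every closed ball of radius $2\gamma\sup_kw_k$. If the columns of $K$ decay fast enough, the method does not converge from these points at all.

**Corollary 4.3.** *In the situation of Theorem 4.2, assume that $3^k\|Ke_k\|^2\to0$. There is $n\in\mathbb N$ such that the undamped iteration fails to converge to $\hat u$ from every starting vector with an active index $k>n$.*

*Proof.* Choose $n$ such that $w_k^2/\|Ke_k\|^2>2\Delta\,(3^n+1)$ for all $k>n$. Suppose that the iterates converge to $\hat u$. Since one step suffices in a neighborhood of $\hat u$ [9, Section 2.1], there is a smallest $j\ge1$ with $u^{(j)}=\hat u$. Then $u^{(1)},\dots,u^{(j)}$ are distinct, and so are the patterns of $u^{(0)},\dots,u^{(j-1)}$.

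Apply (20) to the starting vector $u^{(j-i)}$, where $1\le i\le\min\{j,3^n+1\}$. It shows that the pattern of this vector is supported in $\{1,\dots,n\}$. There are only $3^n$ such patterns, so $j\le3^n$. The case $i=j$ now shows that $u^{(0)}$ has no active index beyond $n$. $\square$

## 5. Examples

We evaluate our criteria for the three model problems of [9, Section 5], with constant weights and scalar $\gamma$.

### 5.1. Inverse integration

Let $K\in\mathbb R^{N\times N}$, $N\ge2$, have the entries $1/N$ on and below the diagonal and zeros above it. All entries of $M$ are positive. The inverse $M^{-1}$ is tridiagonal, with diagonal $N^2(1,2,\dots,2)$ and off-diagonal entries $-N^2$. Hence $C^2\le\|M^{-1}\|\le4N^2$.

By Theorem 3.4, there is no two-cycle if $\gamma\ge2tN^2$. By Proposition 3.7, the iteration started at zero fails for an open set of data if $\gamma<tN^2$. For $N=500$ and $t=1$, the first bound is $5\cdot10^5$, which is the value used in the experiments of [8, Section 4.1].

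### 5.2. Deblurring of images

In [9, Section 5.2], $K=(2\pi\varrho^2)^{-1}A\otimes A$ with $\varrho=0.7$. Here $A\in\mathbb R^{200\times200}$ is the symmetric Toeplitz matrix with first row $(1,\omega,\omega^4,0,\dots,0)$, where $\omega=e^{-1/(2\varrho^2)}$.

The eigenvalues of $A$ are bounded below by the minimum of its symbol, which is $1-2\omega+2\omega^4>0.31286$. This gives $C^2<990$. For the alternating sign vector $\sigma$ one finds $\|A\sigma\|^2/200<0.1012$, and the checkerboard image $x=\sigma\otimes\sigma$ in (4) gives $C^2>920$.

So two-cycles exist for an open set of data if $\gamma\le230\,t$, and for no data if $\gamma\ge495\,t$. The run reported in [9] converged with $\gamma=100$ and full steps. These parameters lie in the cycling range, so that behavior does not extend to all data and starting vectors.

### 5.3. Inverse heat equation and analytic kernels

The Volterra operator of the inverse heat equation is compact and injective on $L^2(0,1)$. Corollaries 3.5(i) and 3.6 and Theorem 4.2 therefore apply to its representation in any Riesz basis.

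An example for Corollary 4.3 is the injective integral operator on $L^2(-1,1)$ with kernel $e^{-(x-y)^2}$, represented in the normalized Legendre basis. The kernel is entire, so its best polynomial approximations converge faster than every geometric sequence. By orthogonality, $\|Ke_k\|$ decays just as fast. Here the undamped method is not globally convergent for any $f$ and any $\gamma$.

## 6. Discussion

We have determined when the oscillation observed in [9] can be removed by enlarging $\gamma$ or by constant damping. For every bounded injective operator, the critical size of $\gamma/t$ lies between $C^2/4$ and $C^2/2$, and no better bounds in terms of $C$ exist. For compact operators in infinite dimensions it is infinite. No scalar $\gamma$ and constant step size can then replace a globalization strategy.

Our results have three limitations. Theorem 3.4(i) excludes cycles of length two only and does not assert global convergence; longer cycles, as in [2, 6], have a different origin. The results concern constant step sizes and give no lower bound for the Armijo rule. Finally, for a general compact operator and fixed data, Theorem 4.2 shows that the undamped method either fails or is arbitrarily slow. We proved failure for all data only under the decay assumption of Corollary 4.3, and we do not know whether compactness alone suffices.

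## References

[1] Bang T 1951 A solution of the "plank problem" *Proc. Amer. Math. Soc.* **2** 990–993

[2] Ben Gharbia I and Gilbert J Ch 2012 Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix *Math. Program.* **134** 349–364

[3] Ben Gharbia I and Gilbert J Ch 2013 An algorithmic characterization of P-matricity *SIAM J. Matrix Anal. Appl.* **34** 904–916; Part II: adjustments, refinements, and validation, ibid. **40** (2019) 800–813

[4] Burger M, Flemming J and Hofmann B 2013 Convergence rates in $\ell^1$-regularization if the sparsity assumption fails *Inverse Probl.* **29** 025013

[5] Coppel W A 1955 The solution of equations by iteration *Proc. Cambridge Philos. Soc.* **51** 41–43

[6] Curtis F E, Han Z and Robinson D P 2015 A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization *Comput. Optim. Appl.* **60** 311–341

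[7] Daubechies I, Defrise M and De Mol C 2004 An iterative thresholding algorithm for linear inverse problems with a sparsity constraint *Commun. Pure Appl. Math.* **57** 1413–1457

[8] Griesse R and Lorenz D A 2008 A semismooth Newton method for Tikhonov functionals with sparsity constraints *Inverse Probl.* **24** 035007

[9] Hans E and Raasch T 2015 Global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization *Inverse Probl.* **31** 025005

[10] Hans E and Raasch T 2015 A globally convergent and locally quadratically convergent modified B-semismooth Newton method for $\ell_1$-penalized minimization, arXiv:1508.03448

[11] Hintermüller M, Ito K and Kunisch K 2002 The primal-dual active set strategy as a semismooth Newton method *SIAM J. Optim.* **13** 865–888

[12] Milzarek A and Ulbrich M 2014 A semismooth Newton method with multidimensional filter globalization for $\ell_1$-optimization *SIAM J. Optim.* **24** 298–333
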